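# Analyses of Learning Planar Concepts of Bounded Boundary Size from Noisy Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to a power of $\log\log n$, how accurately concepts in the unit square with boundary size at most $L$ can be learned from $n$ instances with arbitrarily noisy labels. Boundary size is measured by the area of the ribbon around the boundary, and the instances have an unknown density with a known upper bound $B$. We give a polynomial-time algorithm whose expected error exceeds that of the best such concept by $O\big(L\sqrt{B\log n/n}\,(\log\log n)^{3/2}\big)$. If $L$ exceeds an absolute constant and $n\ge(L^2B)^2$, every algorithm has worst-case excess $\Omega\big(L\sqrt{B\log n/n}\big)$, even when the Bayes concept belongs to the class. The logarithm is absent without noise. We also show that, for fixed $L\ge4$ and $B\ge2$, algorithms that must output a concept of bounded boundary size have worst-case excess at least of order $(\log n)^{3/4}/\sqrt n$. Minimizing training error over the class is therefore suboptimal.

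## 1 Introduction and Style of Analysis

Albert and Aha (1991) showed that the nearest neighbor algorithm IB1 learns concepts of bounded boundary size under distributions of bounded density, although this class has infinite VC dimension. Their analysis was noise-free, and they listed noise tolerance among the remaining problems. This paper studies their class under arbitrary label noise. We take as our definition the geometric property that their proof uses.

**Definition 1.1** *A* concept *is a measurable function $f:[0,1]^2\to\{-1,1\}$. Its* $\alpha$-ribbon *is the set of points of the square within distance $\alpha$ of both classes. For $L\ge1$, the class $\mathcal C_L$ of concepts with* boundary size *at most $L$ consists of those whose $\alpha$-ribbon has area at most $2L\alpha$ for every $\alpha>0$.*

If the boundary is covered by $b$ curves of total length $l$, the ribbon has area at most $\min(1,2l\alpha+\pi b\alpha^2)$, so the boundary size is at most $l+\sqrt b$. Call a square *mixed* for $f$ if $f$ is not constant on it. A concept in $\mathcal C_L$ has at most $3L/\rho$ mixed dyadic squares of side $\rho$.

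**Definition 1.2** *For $B\ge1$, let $\mathcal P_B$ be the set of distributions of $(X,Y)\in[0,1]^2\times\{-1,1\}$ for which $X$ has density at most $B$. Let $\mathrm{err}(f)=\Pr(f(X)\ne Y)$. The* excess error *of an algorithm that produces $\hat g$ from $n$ independent instances is*
$$E\,\mathrm{err}(\hat g)-\inf_{f\in\mathcal C_L}\mathrm{err}(f).$$

Nothing is assumed about the labels. In particular, we use none of the smoothness or margin conditions behind the known rates for nearest neighbor and prototype rules (Chaudhuri & Dasgupta, 2014; Kerem & Weiss, 2022).

Without noise, error $O(L\sqrt{B/n})$ is easy to obtain. Label $x$ by an instance from the smallest dyadic square that contains both $x$ and an instance. For any dyadic $\rho$, errors occur only in mixed squares of side $\rho$, or in maximal unmixed squares of side at least $\rho$ that contain no instance. These contribute $O(BL\rho)$ and $O(L/(n\rho))$, and we take $\rho\approx(Bn)^{-1/2}$.

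With noise, the plane is the critical dimension. In dimension $d\ge3$, standard entropy bounds give the optimal order $n^{-1/d}$. For $d=2$ the entropy integral diverges logarithmically and gives $n^{-1/2}\log n$ (see Mammen & Tsybakov, 1999). The matching theorem of Leighton and Shor (1989) improves this to $n^{-1/2}(\log n)^{3/4}$, and Shor (1986) showed that sampling deviations of this size really occur.

Scott and Nowak (2006) studied the equivalent box-counting class, assuming that it contains the Bayes concept. They proved a lower bound of order $n^{-1/d}$ and stated the rate $(\log n/n)^{1/d}$ for penalized dyadic trees. The case $d=2$ of that rate needs care. Their penalty is about $\sqrt{p\log n/n}$ for a leaf of probability $p$. Along a planar curve, all levels of the tree contribute equally, so the sum is of order $n^{-1/2}(\log n)^{3/2}$. Indeed, by Shor's bound, any penalty that dominates all the sampling deviations must reach $n^{-1/2}(\log n)^{3/4}$ somewhere in the class.

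The results known to us thus place the optimal exponent of $\log n$ between $0$ and $3/4$. Theorems 3.1 and 3.2 show that, for fixed $B$ and fixed sufficiently large $L$, it is $1/2$. Theorem 3.3 shows that, for $B\ge2$, it is $3/4$ if the output must itself have bounded boundary size.

The lower bound hides a weak label bias along a random curve. It uses the second-moment method, as Arias-Castro, Candès, Helgason, and Zeitouni (2008) did for hidden paths, with slope increments of the size used by Shor (1986). The algorithm detects slightly stronger biases by repeatedly multiplying independent estimates and summing over scales. Both arguments exploit the logarithmic accumulation familiar from marginal disorder (Caravenna, Sun, & Zygouras, 2017). The use of minimum cuts for classification goes back at least to Blum and Chawla (2001).

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

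## 2 Detection Lemmas

This section constructs a family of *marked* squares. Lemma 2.1 shows that every marked square contains usable signal. Lemmas 2.2 and 2.3 show that little is lost by ignoring the unmarked squares, and Lemma 2.4 bounds the noise in the marked ones. Lemma 2.5 supplies the random curve for the lower bound.

For the first four lemmas, assume that $B\le n$ and that $n$ exceeds a large absolute constant. Put
$$k=\lceil\log_2(Bn)\rceil,\qquad \ell=\lceil13\log_2k\rceil,\qquad \lambda_0=\sqrt k\log k .$$
Let $q=2^r$ be the power of two in $[\log_2k,2\log_2k)$, and put
$$T=k^{8q},\qquad \Lambda=k^7T,\qquad m=\frac{n}{2(q+6)} .$$
"With high probability" means except with probability $O(2^{-k})$. We use $q+6$ independent batches of instances, each of Poisson size with mean $m$. With high probability, $n$ instances suffice to supply them.

Let $w$ be the smallest power of $1/2$ with $Bmw^2\ge k$. A *pixel* is a dyadic square of side $w$, and a *pixel function* is a function constant on pixels. From now on a *square* $Q$ is a dyadic square of side $\rho_Q\ge w$, and its subsquares include itself. There are at most $2^k$ squares, on at most $k$ levels.

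For a pixel function $\phi$, a batch gives the score
$$S(\phi)=\frac1{\sqrt{Bm}}\sum_iY_i\phi(X_i)+w\sum_{\text{pixels }x}\epsilon_x\phi(x),$$
where the $\epsilon_x$ are fresh independent fair signs. Let $\sigma=ES$ be the *signal* and $\xi=S-\sigma$ the *noise*. We identify sets with their indicators and write $s(Q)=\sigma(Q)/\rho_Q$. For a pixel concept $g$,
$$\mathrm{err}(g)=\tfrac12-\tfrac12\sqrt{B/m}\;\sigma(g).\tag{1}$$

The noise is independent across pixels, and $\|\phi\|_2^2\le\mathrm{Var}\,\xi(\phi)\le2\|\phi\|_2^2$. Bernstein's inequality gives
$$\Pr\Big(|\xi(\phi)|>C\big(\|\phi\|_2\sqrt t+w\|\phi\|_\infty t/\sqrt k\big)\Big)\le2e^{-t}.\tag{2}$$
Hence, for an absolute $C_0\ge1$, with high probability all batches and squares satisfy
$$|\xi(Q)|\le C_0\sqrt k\,\rho_Q.\tag{3}$$

The fourth cumulant of $\xi(\phi)$ is at most $w^4\sum_x\phi(x)^4\le\|\phi\|_2^4$, so $E\xi(\phi)^4\le4(E\xi(\phi)^2)^2$. By Hölder's inequality, the mean of the positive part of $\xi(\phi)$ is at least a quarter of the standard deviation. Cauchy–Schwarz then gives
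$$\Pr(\xi(\phi)\ge0)\ge1/16.\tag{4}$$
This is the purpose of the added signs.

**Definition 2.1** *Using the first batch, let $\mathcal A$ be the set of squares with $|S(Q)|>2C_0\sqrt k\rho_Q$. Put*
$$e(Q)=\frac1{\rho_Q}\sum_{R\subseteq Q,\ R\notin\mathcal A}\rho_R\,s(R)^2 .$$
*Define $\hat e(Q)$ by replacing $s(R)^2$ with $S(R)S'(R)/\rho_R^2$, using the next two batches. A square is* loud *if it belongs to $\mathcal A$ or has $\hat e(Q)>2k^3$. Otherwise it is* quiet.

**Definition 2.2** *Let $Z_0(Q)=S(Q)/\rho_Q$ and*
$$Z_{i+1}(Q)=\frac1{\rho_Q}\sum_{\text{quiet }R\subseteq Q}\rho_R\,Z_i(R)Z_i'(R),$$
*where $Z_i$ and $Z_i'$ use disjoint sets of fresh batches. Thus $Z_r$ uses $q$ batches. Let $z_i$ be the mean of $Z_i$ given the first three batches, and let $\tau=2^{\ell+1}(6k)^{q/2}$. A quiet square* fires *if $Z_r(Q)>\tau$, and is* heavy *if $z_r(Q)>\tau$.*

By independence, $z_0=s$ and
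$$z_{i+1}(Q)=\frac1{\rho_Q}\sum_{\text{quiet }R\subseteq Q}\rho_R\,z_i(R)^2.\tag{5}$$

**Definition 2.3** *A square $Q$ larger than a pixel is* marked *if its loud subsquares have total side at least $2^{-\ell}\rho_Q$, or if at least $10k$ of its subsquares $\ell$ levels below it fire.*

The algorithm can compute which squares are marked. Heaviness is used only in the analysis.

**Lemma 2.1** *With high probability, the following hold.*

*(a) Every quiet square has $|s(Q)|\le C\sqrt k$.*

*(b) Every marked square has $\gamma(Q):=\sum_{R\subseteq Q}\rho_R\min(s(R)^2,1)\ge\rho_Q/T$.*

*(c) If $Q$ is unmarked and larger than a pixel, then its loud subsquares and its heavy subsquares $\ell$ levels below it have total side at most $2\rho_Q/k^3$.*

**Proof 2.1** Condition on a first batch satisfying (3). Then $|s|\ge1$ on $\mathcal A$ and $|s|\le3C_0\sqrt k$ elsewhere, which proves (a).

By (2), for $R\notin\mathcal A$ the centered variable $S(R)S'(R)/\rho_R^2-s(R)^2$ has $L^{4k}$ norm at most $Ck$. On one level these variables are independent, and the squares of their weights $\rho_R/\rho_Q$ sum to at most one. The Marcinkiewicz–Zygmund inequality bounds the norm of each level's sum by $Ck^{3/2}$. Summing over levels and applying Markov's inequality, we get $|\hat e-e|\le k^3$ everywhere with high probability. Condition on such an outcome. Quiet squares now have $e(Q)\le3k^3$. Since $\gamma(Q)\ge\rho_Qe(Q)/(Ck)$, loud squares of either kind have $\gamma(Q)\ge\rho_Q$.

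*Pure noise.* Let $N_i$ be $Z_i$ with $\xi$ in place of $S$. It is centered and independent on disjoint squares. We claim that
$$|EN_i(Q)N_i(Q')|\le v_i\,\rho_{Q'}/\rho_Q\qquad(Q'\subseteq Q),$$
where $v_0=2$ and $v_{i+1}=3kv_i^2$. This holds for $i=0$. Assuming it for $i$, and summing separately over ancestors and descendants of a square $R'$, gives
$$\sum_R\rho_R\big(EN_i(R)N_i(R')\big)^2\le3v_i^2\rho_{R'} .$$
The next covariance is therefore at most
$$\frac{3v_i^2}{\rho_Q\rho_{Q'}}\sum_{R'\subseteq Q'}\rho_{R'}^2\le3kv_i^2\,\frac{\rho_{Q'}}{\rho_Q}.$$
This proves the claim. In particular, $EN_r(Q)^2\le(6k)^q$.

*Small signal.* Let $W_i=Z_i-N_i$. We claim that $EW_i(Q)^2\le K_ie(Q)$ for quiet $Q$, where $K_0=2$ and $K_{i+1}=k^6K_i^2$. Note that $K_i\ge v_i$. The claim holds for $W_0=s$.

The summand of $W_{i+1}(Q)$ at $R$ is $W_iN_i'+N_iW_i'+W_iW_i'$, with weight $\rho_R/\rho_Q$. Its mean is $z_i(R)^2\le K_ie(R)$, and its second moment is at most $15k^3K_i^2e(R)$. On one level the summands are independent, and $\sum_R\rho_Re(R)\le\rho_Qe(Q)$. That level's weighted sum thus has second moment at most $18k^3K_i^2e(Q)$. Summing over at most $k$ levels proves the claim.

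Since $K_r\le k^{7q}$, a quiet square with $e(Q)\le k^{-7q}$ has $EZ_r(Q)^2\le4(6k)^q$. It fires with probability at most $4^{-\ell}$. Disjoint squares fire independently. By Chernoff's bound, with high probability no square has $10k$ such firings $\ell$ levels below it.

A square marked because of firings therefore has a subsquare $R$, $\ell$ levels down, with $e(R)>k^{-7q}$. This gives $\gamma(Q)\ge2^{-\ell}k^{-7q}\rho_Q/(Ck)\ge\rho_Q/T$. A square marked because of loud subsquares has
$$k\gamma(Q)\ge\sum_{\text{loud }R\subseteq Q}\gamma(R)\ge2^{-\ell}\rho_Q.$$
This proves (b).

*Heavy squares.* The statistic $Z_r(Q)$ is linear in each of its $q$ batches. Reveal them in turn. Each change in its conditional mean has the form $\xi(\phi)$, with $\phi$ determined by earlier batches. By (4), all changes are nonnegative with probability at least $16^{-q}\ge k^{-8}$. So a heavy square fires with at least this probability. By Chernoff's bound, with high probability every square having at least $100k^9$ heavy subsquares $\ell$ levels below it is marked. Since $2^\ell\ge k^{13}$, (c) follows. ■

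The next lemma is the source of the exponent $1/2$. Recursion (5) grows doubly exponentially once the signal along a curve exceeds a threshold of order $\sqrt k$ per unit length.

**Lemma 2.2** *Assume Lemma 2.1(a). Let $\Gamma_0,\Gamma_1,\dots$ be families of quiet squares on successive levels, each of total side at most $A$. Suppose that the parent of each square of $\Gamma_{j+1}$ is in $\Gamma_j$, and that no square of $\Gamma_0$ is heavy. Then*
$$\sum_j\sum_{Q\in\Gamma_j}\rho_Q|s(Q)|\le C\lambda_0A .$$

**Proof 2.2** Put $U_i(j)=A^{-1}\sum_{Q\in\Gamma_j}\rho_Q|z_i(Q)|$. By (5) and Cauchy–Schwarz,
$$U_{i+1}(j)\ge\sum_{j'\ge j}U_i(j')^2 .$$
Fix an integer $1\le b\le k$, and let $u=\sum_{b\le j<2b}U_0(j)$. Then $U_1(j)\ge u^2/b$ for $j\le b$.

If $j\le b/2^i$, the interval $[j,b/2^{i-1}]$ contains at least $b/2^i$ integers. By induction, $U_i(j)\ge a_i/b$ for $j\le b/2^{i-1}$, where $a_1=u^2$ and $a_{i+1}=a_i^2/2^i$. Since $\sum_{i\ge1}i/2^{i+1}=1$, we have $a_r\ge(u/2)^q$.

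On the other hand $U_r(0)\le\tau$. Hence $u\le2(k\tau)^{1/q}\le C\sqrt k$. Sum over $b=1,2,4,\dots$, and add $U_0(0)\le C\sqrt k$. ■

For a square $Q$ larger than a pixel, let $\Delta_Qg$ be the Haar detail of $g$. On each child of $Q$ it equals the mean of $g$ on that child minus the mean on $Q$, and it vanishes outside $Q$. Put
$$Pg=\int g+\sum_{Q\text{ marked}}\Delta_Qg .$$
Let $TV(g;Q)$ be the sum of $w|\text{jump of }g|$ over the pixel edges interior to $Q$. For the unit square we write $TV(g)$.

**Lemma 2.3** *If the conclusions of Lemma 2.1 hold, every pixel function satisfies $|\sigma(g-Pg)|\le C\lambda_0\,TV(g)$.*

**Proof 2.3** Let $F(Q,g)$ be the sum of $|\sigma(\Delta_Rg)|$ over the unmarked $R\subseteq Q$ larger than a pixel. We prove
$$F(Q,g)\le C_1(1+h/k)\lambda_0\,TV(g;Q)$$
by induction on the number $h$ of levels below $Q$. Pixels are trivial. For marked $Q$, sum over its children. Suppose then that $Q$ is unmarked, and write $\rho=\rho_Q$.

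We may assume that $g$ is an indicator whose jump set $\Sigma$ in $Q$ is nonempty and connected. Indeed, $F$ is a seminorm in $g$, and $TV$ is additive over level sets. If $\Sigma$ is disconnected, the jumps on one component sum to zero around every interior vertex, so they are the jumps of a function. This splits $g$ into two functions whose variations add and whose level sets have fewer jump edges. Repeating gives the reduction.

Let $\delta$ be the diameter of $\Sigma$ in the maximum norm. If $\delta<\rho/2$, then $g$ is constant outside the bounding rectangle of $\Sigma$. In all cases, therefore, $g$ differs from a constant on an area of at most $4\delta^2$. No square within $\ell$ levels below $Q$ is loud. So each of the first $\ell$ levels, with side $\rho'$, contributes at most
$$C\sqrt k\,\delta^2/\rho'\tag{6}$$
to $F(Q,g)$.

If $\delta\le\rho/k$, then $Q$ itself contributes at most $C\sqrt k\,TV(g;Q)/k$, because $\delta\le TV(g;Q)$. Induction on the children finishes this case.

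Suppose $\delta>\rho/k$. Let $\mathcal X$ consist of the maximal squares among those listed in Lemma 2.1(c). Their total side is at most $\delta/10$. Let $A$ be the length of $\Sigma$ outside their interiors. Then
$$TV(g;Q)=A+\sum_{R\in\mathcal X}TV(g;R),$$
and projection onto an axis gives $A\ge0.9\delta$. Induction handles all squares contained in members of $\mathcal X$. It remains to bound the contribution of the other mixed squares by $C_1\lambda_0A$.

For each member of $\mathcal X$ that meets $\Sigma$, replace the part of $\Sigma$ inside it by its boundary. The result is connected, has length at most $2A$, and meets every remaining mixed square. The remaining mixed squares of side $\rho'$ therefore have total side at most $C(A+\rho')$.

Each of the first $\ell$ levels now contributes at most $C\sqrt kA$, by this count if $\rho'\le A$ and by (6) otherwise. On deeper levels $\rho'\le A$. An unmarked mixed square there has quiet children $R$, and it contributes at most $\sum_R\rho_R|s(R)|$. Apply Lemma 2.2 to the remaining mixed squares at depth at least $\ell$, together with their quiet children. This bounds the deeper contributions by $C\lambda_0A$. Since $\ell\sqrt k\le C\lambda_0$, a large enough $C_1$ completes the induction. ■

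For a pixel concept $g$, let $\mathrm{Per}(g)$ be the length of its jump set, and define its *cost* by
$$J(g)=1+\mathrm{Per}(g)+\frac1k\sum_{Q\text{ mixed for }g}\rho_Q .$$
The same definition applies to a union $D$ of pixels. We also put
$$V(D)=\frac1\Lambda\sum_{Q\text{ marked}}\frac{\mathrm{area}(Q\cap D)}{\rho_Q}.$$

**Lemma 2.4** *Fix the marked squares, and let $\xi$ be the noise of a fresh batch. With high probability, every union $D$ of pixels satisfies*
$$|\xi(P1_D)|\le C\lambda_0J(D)+V(D)/2 .$$

**Proof 2.4** Each square has three orthonormal Haar functions. Two have zero integral along every horizontal line, and the third along every vertical line. We bound the horizontal terms by $C\lambda_0J(D)+V(D)/4$. The vertical terms are treated in the same way, and the constant term is at most $C\sqrt k$ by (3).

For a horizontal Haar function $h$ on $R$, let $\psi_h(x,y)=\int_0^xh(x',y)\,dx'$. This function is supported on $R$, bounded by $1/2$, and $(1/\rho_R)$-Lipschitz in $x$. Let $\Phi_Q=\sum\xi(h)\psi_h$, summed over the horizontal Haar functions of marked subsquares of $Q$. For the unit square write $\Phi$.

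Call a point of $Q$ *reachable* if a horizontal path from a vertical side of $Q$ reaches it after completely crossing at most $k^2\Lambda$ marked squares. At a fixed height, the reachable points form at most two intervals. On these, $\Phi_Q$ is piecewise linear with at most $Ck^2\Lambda$ pieces. Each of its values is $\xi(\phi)$ for some $\phi$ with $\|\phi\|_2\le\sqrt k$ and $\|\phi\|_\infty\le2/w$.

Call the height *bad for $Q$* if $|\Phi_Q|>C_2\lambda_0$ at a reachable point. Since $\log\Lambda=O(\log^2k)$, (2) shows that for a suitable $C_2$ this has probability at most $4^{-\ell}/2$. Let $b(Q)$ be the measure of the bad heights.

We first show that, with high probability, every $D$ satisfies
$$\sum_{Q\text{ mixed for }D,\ \rho_Q\le2^{-\ell}}b(Q)\le7k^22^{-\ell}J(D).\tag{7}$$
For a square $R$, let $H_R$ be the sum of $b(Q)/\rho_Q$ over its subsquares $\ell$ levels down. The summands are independent and lie in $[0,1]$, so $Ee^{H_R}\le(1+4^{-\ell})^{4^\ell}\le e$. The variables $H_R$ on one level are also independent.

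There are at most $16^N$ families of $N$ squares closed under taking parents. For each such family, the sum of $H_R$ over its members of side $2^{-i}$ exceeds $5N+2k$ with probability at most $e^{-4N-2k}$. With high probability this happens for no family and no $i$.

The mixed squares of $D$ with side at least $2^{-i}$ form such a family, with $N\le2^ikJ(D)$. The squares of side $2^{-i-\ell}$ thus contribute at most $7k2^{-\ell}J(D)$ to (7). Summing over $i$ proves (7).

Now assume (3) and (7), so that $|\xi(h)|\le C\sqrt k$ for all $h$. At each height $y$, the set $D$ is a union of maximal segments $[x_1,x_2]$. The quantity to be bounded is
$$\int_0^1\sum_{[x_1,x_2]}\big(\Phi(x_2,y)-\Phi(x_1,y)\big)\,dy .$$
The number of segments, integrated over $y$, is at most $J(D)$.

Every segment contributes at most $Ck^{3/2}$. A segment that completely crosses more than $k^2\Lambda$ marked squares adds at least $k^2$ to the corresponding integral for $V(D)$. These segments therefore contribute at most $V(D)/4$ altogether.

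For any other segment, let $\rho\le2^{-\ell}$ be the largest side for which it contains a dyadic interval of length $\rho$. Squares larger than $2^{-\ell}$ contribute at most $C\ell\sqrt k$. If $\rho<2^{-\ell}$, the segment is shorter than $4\rho$. The Lipschitz bound then shows that sides in $(\rho,2^{-\ell}]$ contribute at most $C\sqrt k$ in total.

What remains at each endpoint is the value of $\Phi_Q$, where $Q$ is the square of side $\rho$ containing that endpoint. This value is zero if the endpoint is on a vertical side of $Q$. Otherwise $Q$ is mixed, and the segment joins the endpoint to a vertical side of $Q$, so the endpoint is reachable. The value is then at most $C_2\lambda_0$ in absolute value, unless the height is bad for $Q$. Each pair $(Q,y)$ is used by at most two endpoints. By (7), bad heights contribute at most $Ck^{7/2}2^{-\ell}J(D)\le J(D)$. ■

The last lemma is independent of the preceding notation. It constructs a random curve of bounded length such that two independent copies rarely stay close.

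**Lemma 2.5** *Let $M=2^K$ with $K\ge1$, and let $p$ be the Cauchy density of scale $2/M$. There is a random function $\varphi:[0,1]\to[1/4,3/4]$, constant on $M$ equal intervals and of total variation at most $1/4$, such that an independent copy $\varphi'$ satisfies*
$$E\exp\Big(\frac{c_0}K\int_0^1p(\varphi-\varphi')\,dx\Big)\le3,$$
*where $c_0\in(0,1)$ is absolute.*

**Proof 2.5** Let $G$ and the $G_I$ be independent standard normal variables, where $I$ ranges over dyadic intervals of length at least $1/M$. Put
$$\beta=\frac1{100\sqrt{K+1}},\qquad v=\beta\sum_IG_I1_I .$$
On the $i$th interval, $0\le i<M$, let $\varphi$ equal
$$\varphi_i=\frac12+\frac G{100}+\int_0^{i/M}v .$$
By Markov's inequality, $|G|/100+\int|v|\le1/4$ with probability at least $0.9$. We will condition on this event. It therefore suffices to bound the unconditioned expectation by $2$.

Fix $i_1<\dots<i_j$. The points $i_t/M$ delimit $j-1$ *gaps*. Order the gaps by decreasing length, breaking ties by position. For each gap, consider the nearest earlier gap on each side, where one exists, and call the later of these its *parent*. This defines a binary tree, with at most $4^j$ possible shapes.

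Let a gap have length $u$, and let $U$ be its parent's length, or $1$ for the root. We claim that, given the integrals of $v$ over earlier gaps, its integral over this gap has standard deviation at least
$$c\beta u\sqrt{1+\log(U/u)} .\tag{8}$$
If $\sum_Ia_I1_I$ integrates to zero over every earlier gap, then $\sum_Ia_IG_I$ is independent of the conditioning variables. By Cauchy–Schwarz, the conditional standard deviation is at least $\beta/\|a\|_2$ times the integral of $\sum_I a_I1_I$ over the present gap.

If $U<4u$, use one dyadic subinterval of the gap with length at least $u/4$. Otherwise, let $b$ be the number of dyadic lengths in $[u,U]$. At each of these lengths, give coefficient $1$ to the one or two intervals overlapping the gap. The resulting function equals $b$ on the gap and has total integral at most $4U$.

Its support overlaps at most two earlier gaps, each of length at least $U$. Cancel its integral on each of them using one dyadic subinterval of length at least $U/4$, with a coefficient of size at most $16$. Now $\|a\|_2\le\sqrt{2b}+32$, and the integral over the present gap is still $bu$. This proves (8).

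Let $d_i=\varphi_i-\varphi_i'$. The independent term $G$ and (8) bound the joint density of $(d_{i_1},\dots,d_{i_j})$ by
$$C\prod_{\text{gaps}}\frac C{\beta u\sqrt{1+\log(U/u)}} .$$
The same expression bounds $E\prod_tp(d_{i_t})$, because $p$ integrates to one. Summing over positive multiples $u$ of $1/M$ gives
$$\frac1M\sum_{u\le U}\frac1{\beta u\sqrt{1+\log(U/u)}}\le\frac{C\sqrt K}\beta\le CK .$$
Sum over the gap lengths from the leaves to the root, and then over the tree shapes and $i_1$. We obtain
$$M^{-j}\sum_{i_1<\dots<i_j}E\prod_tp(d_{i_t})\le C^jK^{j-1}.$$
Finally, each $t_i=c_0p(d_i)/(KM)$ lies in $[0,1]$, so $e^{\sum t_i}\le\prod(1+2t_i)$. The expectation is at most $1+\sum_{j\ge1}(2Cc_0)^j$, which is at most $2$ for small $c_0$. ■

## 3 Convergence Theorems

Section 3.1 gives the upper and lower bounds for unrestricted algorithms. Section 3.2 treats algorithms whose output must have bounded boundary size.

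### 3.1 Convergence Theorems: Unrestricted Concept Descriptions

The algorithm needs $n$ and $B$, but not $L$. It first computes the marked squares. With one fresh batch $S$, it then computes three pixel concepts:
$$\begin{aligned}
g_0&\in\arg\max_g\ \big[S(g)-k^2J(g)\big],\\
g_1&\in\arg\max_g\ \big[S(Pg)-\lambda J(g)-V(\{g\ne g_0\})\big],\\
g_2&\in\arg\max_g\ \big[S(g)-k^2J(g)+k^3V(\{g\ne g_0\})\big].
\end{aligned}$$
Here $\lambda$ is a sufficiently large constant multiple of $\lambda_0$.

The concept $g_1$ is the main candidate. The concept $g_2$ looks for a region that is rich in marked squares and on which reversing $g_0$ costs little. Let $D=\{g_2\ne g_0\}$, and let $\chi$ denote clipping to $[-1,1]$. With another batch $S'$, form the local vote
$$g_3=\frac{g_0+g_2}2+\frac1k\sum_{Q\subseteq D}\chi\Big(\frac{S'(Q)}{k\rho_Q}\Big)1_Q .$$
Its values lie in $[-1,1]$, since its first term vanishes on $D$.

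Choose whichever of $g_1$ and $g_3$ scores higher on the last batch. Label each pixel at random, with mean equal to the chosen function's value. This rounding preserves (1) in expectation.

Each maximization involves a linear function and nonnegative penalties for being nonconstant on specified sets of pixels. It is therefore a hypergraph minimum cut problem, solvable in polynomial time (Lawler, 1973). The whole algorithm runs in time polynomial in $n$.

**Theorem 3.1** *For all $n\ge16$ and $B\ge1$, there is an algorithm running in time polynomial in $n$ such that, for every $L\ge1$ and every distribution in $\mathcal P_B$, its excess error is at most*
$$CL\sqrt{\frac{B\log n}n}\,(\log\log n)^{3/2}.$$

**Proof 3.1** If $B>n$ or $n$ is bounded, the claim is trivial. Otherwise use the algorithm above. The exceptional events of Section 2 add $O(1/n)$ to its error. We may therefore assume the conclusions of Lemma 2.1, and also (3) and Lemma 2.4 for the batch $S$.

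Expanding in Haar functions and using (3) gives, for every pixel concept,
$$|\xi(g)|\le Ck^{3/2}J(g)\le k^2J(g)/2.\tag{9}$$
Write $g-g_0=2(1_{D_+}-1_{D_-})$, where $D_+$ and $D_-$ are disjoint and each has cost at most $J(g)+J(g_0)$. Lemmas 2.3 and 2.4 give
$$|S(P(g-g_0))-\sigma(g-g_0)|\le\lambda\big(J(g)+J(g_0)\big)+V(\{g\ne g_0\}).\tag{10}$$

Let $f_*$ maximize $\sigma(g)-12\lambda J(g)$ over pixel concepts. Put $J_*=J(f_*)$ and $V_*=V(\{f_*\ne g_0\})$. For every $g$,
$$\sigma(g)\le\sigma(f_*)+k^2J(g)/10.\tag{11}$$
The definition of $g_0$ and (9) give
$$\sigma(g_0)-\tfrac12k^2J(g_0)\ge\sigma(f_*)-\tfrac32k^2J_* .$$
Together with (11), this yields
$$J(g_0)\le4J_*,\qquad \sigma(g_0)\ge\sigma(f_*)-2k^2J_* .\tag{12}$$

*Case 1: $V_*\le J_*$.* Apply (10) to $g_1$, then the definition of $g_1$, then (10) to $f_*$. The result is
$$\sigma(g_1)\ge\sigma(f_*)-2\lambda J_*-2\lambda J(g_0)-2V_*\ge\sigma(f_*)-12\lambda J_* .$$

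*Case 2: $V_*>J_*$.* Write $V=V(D)$. The definition of $g_2$ and (9) give
$$\sigma(g_2)-\tfrac12k^2J(g_2)+k^3V\ge\sigma(f_*)+\tfrac12k^3J_* .$$
Using (11) and (12), we obtain
$$J_*\le2V,\qquad J(g_0)+J(g_2)\le4kV,\qquad \sigma\Big(\frac{g_0+g_2}2\Big)\ge\sigma(f_*)-k^3V .$$

The squares mixed for $D$ have total side at most $4k^2V$. By the definition of $V$, the marked squares contained in $D$ therefore have total side at least $\Lambda V/2$. Each square lies in at most $k$ of them, so Lemma 2.1(b) gives
$$\sum_{Q\subseteq D}\rho_Q\min(s(Q)^2,1)\ge\frac{\Lambda V}{2kT}=\frac{k^6V}2 .$$

For each square,
$$s(Q)\,E\chi\Big(\frac{S'(Q)}{k\rho_Q}\Big)\ge\frac{\min(s(Q)^2,1)}k-e^{-ck^{3/2}} .$$
Indeed, if $|s(Q)|\le k/2$, then (2) shows that clipping changes the mean $s(Q)/k$ by at most $e^{-ck^{3/2}}$. If $|s(Q)|>k/2$, it shows that the clipped mean has the sign of $s(Q)$ and size at least $1/5$. Taking expectations over $S'$ and using $V\ge1/2$, we get
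$$E\sigma(g_3)\ge\sigma(f_*)-k^3V+\tfrac12k^4V-1\ge\sigma(f_*) .$$

The final choice loses at most $E|\xi(g_1-g_3)|\le3$ in expected signal. In both cases, the output therefore satisfies
$$E\sigma(\hat g)\ge\max_g\big[\sigma(g)-12\lambda J(g)\big]-3.\tag{13}$$

Now take $f\in\mathcal C_L$, and let $\bar f$ give each pixel the label of its center. The count of mixed squares gives $\mathrm{err}(\bar f)\le\mathrm{err}(f)+3BLw$. Every pixel adjacent to a jump of $\bar f$ lies in the $2w$-ribbon of $f$. Hence $\mathrm{Per}(\bar f)\le16L$ and $J(\bar f)\le20L$.

Since $w<2\sqrt{k/(Bm)}$, (1) and (13) bound the excess by $CL\lambda_0\sqrt{B/m}$. Substituting $k=O(\log n)$ and $m\ge cn/\log k$ completes the proof. ■

**Theorem 3.2** *There is an absolute constant $L_0$ with the following property. Let $L\ge L_0$, $B\ge1$, and $n\ge(L^2B)^2$. Every algorithm has excess error at least*
$$cL\sqrt{\frac{B\log n}n}$$
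*on some distribution in $\mathcal P_B$. The distribution can be chosen so that $X$ is uniform on a known square and the Bayes concept belongs to $\mathcal C_L$.*

**Proof 3.2** Let $X$ be uniform on $[0,B^{-1/2}]^2$. Divide this square into $t^2$ equal tiles, where $t=\lfloor L\sqrt B/20\rfloor$. Put $N=n/t^2\ge\sqrt n$, and let $M=2^K$ be the largest power of two not exceeding $\sqrt N$. Then $K\ge c\log n$, and $K$ is as large as we wish if $L_0$ is large.

Rescale each tile to the unit square, and draw an independent $\varphi$ from Lemma 2.5 for it. On that tile, let the conditional mean of $Y$ be
$$\eta_\varphi(x,y)=\frac a{\sqrt N}\,H(\varphi(x)-y),\qquad H(u)=\frac u{u^2+M^{-2}},\qquad a^2=\frac{c_0}{2\pi^2K}.$$
This is permissible because $|H|\le M/2$.

The Bayes boundary lies in the tile sides and the graphs of the functions $\varphi$, including their vertical jumps. These form a connected set of length at most $6t/\sqrt B\le0.3L$. One curve of length $0.6L$ traverses it, so the Bayes concept is in $\mathcal C_L$.

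The excess error is the average over tiles of $\frac12\big(\int|\eta_\varphi|-E\int\eta_\varphi\hat g\big)$, with integrals taken in rescaled coordinates. The first integral satisfies
$$\int|\eta_\varphi|\ge\frac a{\sqrt N}\log(1+M^2/16)\ge\frac{aK}{\sqrt N}.$$

To bound the second, put $O=N\int\eta_\varphi\eta_{\varphi'}$. The product $H(\varphi-y)H(\varphi'-y)$ is positive for $y\notin[0,1]$, and its integral over all real $y$ is $\pi^2p(\varphi-\varphi')$. Hence
$$O\le\bar O:=\pi^2a^2\int_0^1p(\varphi-\varphi')\,dx,\qquad Ee^{2\bar O}\le3 .$$

Fix the functions on the other tiles. Let $E_0$ refer to the distribution with fair labels on the present tile, and let $R_\varphi$ be the sample's likelihood ratio relative to it. Then $E_0R_\varphi R_{\varphi'}=(1+O/n)^n$. Since $|\hat g|\le1$, Cauchy–Schwarz gives
$$\begin{aligned}
E\int\eta_\varphi\hat g
&=E_0\int\hat g\,E_\varphi[R_\varphi\eta_\varphi]
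\le\Big(E_0\big\|E_\varphi[R_\varphi\eta_\varphi]\big\|_2^2\Big)^{1/2}\\
&=\Big(\frac{E[O(1+O/n)^n]}N\Big)^{1/2}
\le\Big(\frac{Ee^{2\bar O}}N\Big)^{1/2}\le\sqrt{\frac3N}.
\end{aligned}$$

Averaged over the random functions, the excess is therefore at least
$$\frac{aK-\sqrt3}{2\sqrt N}\ge ct\sqrt{K/n}.$$
Some fixed choice of the functions has at least this excess. ■

### 3.2 Convergence Theorems: Concept Descriptions of Bounded Boundary Size

The local vote $g_3$ may produce a very long boundary. We now show that long boundaries cannot be avoided. The argument is a short reduction to two published results.

- **Leighton and Shor (1989).** If $N$ is a perfect square, $N$ uniform points in the unit square can be matched to the cells of the $\sqrt N\times\sqrt N$ grid so that the expected largest distance is $O(N^{-1/2}(\log N)^{3/4})$.
- **Shor (1986).** Give $N$ uniform points independent fair signs. The expected maximum sum of the signs in a region closed upward and rightward is $\Omega(N^{1/2}(\log N)^{3/4})$. This is the discrepancy form of his lower bound for up-right matching.

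**Theorem 3.3** *Fix $L'\ge L\ge4$ and $B\ge2$. For all sufficiently large $n$, every algorithm whose output always belongs to $\mathcal C_{L'}$ has excess error at least $c(L')\,n^{-1/2}(\log n)^{3/4}$, relative to $\mathcal C_L$, on some distribution in $\mathcal P_B$. Minimizing training error over $\mathcal C_L$ attains this order on all of $\mathcal P_B$.*

**Proof 3.3** For uniform points $X_i$ and fair signs $\epsilon_i$, let
$$R_L(N)=E\sup_{f\in\mathcal C_L}\sum_{i\le N}\epsilon_if(X_i).$$
This quantity is nondecreasing in $N$.

Suppose a grid matching has largest distance $\alpha$. A concept is constant on a cell and its matched point unless the cell lies in its $(\alpha+2/\sqrt N)$-ribbon. The sample means of all $f\in\mathcal C_L$ are thus within $CL(\alpha+N^{-1/2})$ of their integrals. The first cited result and the usual desymmetrization inequality give
$$R_L(N)\le CL\sqrt N(\log N)^{3/4}.$$

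A sample of size $n$ from a density bounded by $B$ can be obtained, with probability at least $1/2$, by thinning $\lceil4Bn\rceil$ uniform points. The corresponding expected supremum is therefore at most $2R_L(\lceil4Bn\rceil)$. Symmetrization gives the claim about training error.

For the lower bound, draw $N=An$ uniform signed points, where $A$ is an integer to be chosen. Divide the square into equal square cells of area between $10\log N/N$ and $40\log N/N$. Define a distribution by choosing a uniform index $i$, drawing $X$ uniformly from the cell of $X_i$, and setting $Y=\epsilon_i$. By Chernoff's bound, its density is at most $2$ except with probability $1/N$. When it is, the ribbon condition gives
$$\Big|E[Yf(X)]-\frac1N\sum_i\epsilon_if(X_i)\Big|\le CL'\sqrt{\frac{\log N}N}\qquad(f\in\mathcal C_{L'}).$$

Regions closed upward and rightward have a boundary of length at most $2$, so their concepts belong to $\mathcal C_4$. By Shor's result, the best concept in $\mathcal C_L$ has expected signed sum at least $c\sqrt N(\log N)^{3/4}$.

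The algorithm's sample uses at most $n$ of the indices. The signs at the other indices are independent of its output and of all the positions. Its expected signed sum is thus at most $R_{L'}(n)$. Its average excess is therefore at least
$$\Big(\frac c{\sqrt A}-\frac{CL'}A\Big)\frac{(\log n)^{3/4}}{\sqrt n}-CL'\sqrt{\frac{\log N}N}-\frac CN,$$
where the last term discards the distributions whose density exceeds $2$. Choose $A$ to be a large multiple of $L'^2$, and then take $n$ large. ■

These theorems have three implications, which we state for fixed $B\ge2$ and fixed sufficiently large $L$.

First, noise changes the order of the number of instances required. Error $\epsilon$ needs only $O(\epsilon^{-2})$ noise-free instances. With noise, expected excess $\epsilon$ needs $\Omega(\epsilon^{-2}\log(1/\epsilon))$, and this many suffice up to a factor $O((\log\log(1/\epsilon))^3)$.

Second, the lower bound covers every instance-based algorithm, whatever its number of neighbors, weighting scheme, or editing rule.

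Third, insisting on an output of bounded boundary size raises the worst-case requirement to $\Theta(\epsilon^{-2}\log^{3/2}(1/\epsilon))$. This last conclusion concerns arbitrary labels. The distributions in Proof 3.3 need not have their Bayes concepts in $\mathcal C_L$.

## 4 Conclusion

For planar concepts of bounded boundary size under bounded densities, the optimal worst-case excess error is $n^{-1/2}(\log n)^{1/2+o(1)}$, once the boundary bound exceeds an absolute constant. A polynomial-time algorithm attains this rate, while minimizing training error over the class does not when $B\ge2$.

A factor $(\log\log n)^{3/2}$ remains between Theorems 3.1 and 3.2. It is also open whether a simpler instance-based rule can attain the exponent $1/2$, and whether the upper bound extends to concepts with bounded perimeter but arbitrarily many small components, which Definition 1.1 does not cover.
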